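# The Size of Score and Likelihood Critics for Multivariate Returns: Matching Bounds under Cryptographic Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based critics promise to model the joint law of a vector return without an exponentially large grid. Their guarantees presuppose a network of small risk. We ask how large that network must be, even for a known tabular model. For $K$ transitions, $d$ reward components, horizon $H$, returns in the unit ball and smoothing level $\sigma$, put

$$C=m\log\Big(1+\frac{\sqrt{\log K}}{\sigma m}\Big),\qquad m=\min\{d,\,H\log K\}.$$

A Gaussian kernel estimate on $Ke^{O(C)}$ rollouts has small relative entropy and small score risk. Conversely, suppose that sparse noisy parities are exponentially pseudorandom and that $c_0\log K\le C\le\sqrt K-H$ for a constant $c_0$. Then some process forces size $e^{\Omega(C)}$ on every score network of small risk, and on every critic that certifies its accuracy through a likelihood or a variational bound. Under learning with errors, we also construct processes on which every near-optimal polynomial-time likelihood learner reports an almost certain event as rare. Finally, accurate likelihood critics of polynomial size exist for all tabular processes if and only if there is no nonuniform, infinitely-often one-way function in $\mathsf{NC}^0$.

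## 1 Introduction

A central obstacle in multivariate distributional reinforcement learning is the size of the critic. A categorical grid grows exponentially with the number of reward components. Haußmann and Kandemir (2026) observe that $M$ equal-weight particles cannot resolve probabilities below $1/M$, and they propose to learn the score of the Gaussian-smoothed return instead. They prove that a small score risk across noise levels certifies the resulting sampler. Their analysis leaves open whether a small network with small risk exists.

There is reason to hope that it does. In a tabular process the return is a sum along a small Markov chain. It is easy to sample, and its score obeys a Bellman equation. We show, under cryptographic assumptions, that this structure does not suffice, and that the obstacle extends to normalizing flows, autoregressive models and variational models.

Our main result is a pair of matching bounds. Smoothed particles reach any fixed accuracy with $Ke^{O(C)}$ rollouts (Theorem 1). If sparse noisy parities are exponentially pseudorandom, every accurate likelihood critic needs size $e^{\Omega(C)}$ on some process, provided $c_0\log K\le C\le\sqrt K-H$ (Theorem 2). In that range particles are therefore worst-case optimal up to a polynomial. The lower bound concerns representation, so neither more data nor another training rule avoids it.

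The obstacle also affects decisions. Under learning with errors there are processes on which a network that ignores the model is an essentially optimal polynomial-time learner. Every polynomial-time learner that comes close to its objective misjudges the law of a scalar linear reward, whereas polynomially many rollouts answer all half-space queries more accurately (Theorem 3).

Some hardness assumption is unavoidable. Polynomial-size critics fail to exist exactly when there are one-way functions in $\mathsf{NC}^0$, in the nonuniform, infinitely-often sense (Theorem 4).

## 2 Background and Notation

**Tabular Returns.** A fixed policy turns a finite decision process into a Markov reward process with a start state. A *branch* is a triple (state, reward, next state) of positive probability. For $K\ge3$, $d\ge1$ and $H\ge2$, let $\mathfrak M(K,d,H)$ contain the processes with at most $K$ branches, discount $\gamma=1-1/H$, and rewards $r\in\mathbb R^d$ with $\|r\|\le1-\gamma$. The return $Z=\sum_t\gamma^tR_t$ lies in the Euclidean unit ball. For $\sigma\in(0,1]$ put

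$$W=\frac{\sqrt{\log K}}{\sigma},\qquad m=\min\{d,H\log K\},\qquad C=m\log(1+W/m).$$

**Smoothed Scores.** Let $\varphi_u$ be the density of $\mathcal N(0,u^2I)$, and let $\xi$ denote a standard Gaussian vector. Write $Y_u=Z+u\xi$, and $\eta_u$ for its density. A *score network* consists of fields $s_0,\dots,s_{J-1}$ on a grid $\sigma_0>\dots>\sigma_J=\sigma$. With $h_j=\sigma_j^2-\sigma_{j+1}^2$, its sampler starts from $\mathcal N(0,\sigma_0^2I)$ and iterates $y\leftarrow y+h_js_j(y)+\sqrt{h_j}\,\xi_j$. Its *multi-level risk* is

$$\mathcal E_{\rm ml}=\sum_{j<J}h_j\,\mathbb E\big\|s_j(Y_{\sigma_j})-\nabla\log\eta_{\sigma_j}(Y_{\sigma_j})\big\|^2 .$$

This is the quantity that Haußmann and Kandemir (2026) certify at a fixed point of training.

**Size.** A possibly randomized function $F$ on $\mathbb R^d$ has *size at most* $S\ge d$ if the following holds for every $k$. Some randomized Boolean circuit with $\mathrm{poly}(S,k)$ gates computes $F(Y)$ from the leading digits of $Y$, to accuracy $2^{-k}$ and with probability $1-2^{-k}$, whenever the density and mean norm of $Y$ are at most $2^k$. The polynomial is fixed, may be enlarged when functions are composed, and affects only constants. A score network has size $S$ if each of its fields does. No architecture is assumed.

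**Hardness Assumptions.**

**Assumption 1 (Sparse noisy parities).** There are constants $a\in\mathbb N$, $\beta\in(0,\frac1{10}]$ and $\theta\in(0,\frac12)$, with $\theta$ of binary entropy at most $\frac14$ bit, such that the following holds for all large $n$. There is a $0/1$ matrix $A$ with $n$ rows, at most $n/4$ columns, and at most $a$ ones in each row and column. For uniform bits $x$ and independent Bernoulli($\theta$) bits $e$, no circuit with $e^{\beta n}$ gates distinguishes $Ax+e\bmod2$ from uniform with advantage $e^{-\beta n}$.

This is an exponential form of the assumption of Alekhnovich (2003); see Applebaum et al. (2017) for assumptions of this strength.

**Assumption 2 (Learning with errors).** Let $p\in[n^5,2n^5]$ be prime, $N=\lceil3(n+1)\log_2p\rceil$, and $A_0$ uniform in $\mathbb Z_p^{n\times N}$. Let $u\in\mathbb Z^n$ and $e\in\mathbb Z^N$ have independent discrete Gaussian entries of width $n^{3/4}$, conditioned on $[-n,n]$. Append the row $u^\top A_0+e^\top \bmod p$ to $A_0$. No polynomial-time algorithm distinguishes the resulting matrix $A$ from uniform with non-negligible advantage.

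This is the assumption of Regev (2009), in the short-secret form of Applebaum et al. (2009).

## 3 Likelihood Critics

**Definition 1 (Likelihood critic).** A *likelihood critic* is a law $Q$ with density $q$, together with a possibly randomized function $\ell$ such that $\mathbb Ee^{\ell(y)}\le q(y)$ for all $y$. Its *size* is that of $\ell$, and its *objective* is $\mathbb E\ell(Y_\sigma)$. Its *gap* is

$$\mathrm{gap}=\mathbb E\big[\log\eta_\sigma(Y_\sigma)-\ell(Y_\sigma)\big]\ \ge\ \mathrm{KL}(\eta_\sigma\,\|\,q).$$

Mixtures, normalizing flows and autoregressive models have $\ell=\log q$. For a latent-variable model, $\ell$ is the one-sample variational bound. The next lemma records the standard variational bound of a diffusion model (Ho et al., 2020) in the form we need.

**Lemma 1 (Score networks are likelihood critics).** Given $y$, put $y_J=y$ and $y_j=y_{j+1}+\sqrt{h_j}\,\xi_j$. The sampler of a score network, together with

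$$\ell(y)=\log\varphi_{\sigma_0}(y_0)+\sum_{j<J}\Big[\langle s_j(y_j),y_{j+1}-y_j\rangle-\tfrac{h_j}2\|s_j(y_j)\|^2\Big],$$

is a likelihood critic. Its objective is $-\frac12\mathcal E_{\rm ml}$ plus a term independent of the fields. If $h_j\le\alpha\sigma_{j+1}^2$ for all $j$, then

$$\mathrm{gap}\le\frac{\mathbb E\|Z\|^2}{2\sigma_0^2}+\frac12\mathcal E_{\rm ml}+\frac{\alpha d}2\Big(1+2\log\frac{\sigma_0}\sigma\Big).\tag{1}$$

## 4 Complexity Analysis

All proofs are in Appendix A.

### 4.1 An Upper Bound from Particles

**Theorem 1 (Smoothed particles).** Let $Z_1,\dots,Z_M$ be independent returns of a process in $\mathfrak M(K,d,H)$, and put $q_u=\frac1M\sum_i\varphi_u(\cdot-Z_i)$. On every grid ending at $\sigma$, the fields $s_j=\nabla\log q_{\sigma_j}$ satisfy

$$\mathbb E\,\mathcal E_{\rm ml}\le\frac{16Ke^{5C}}M,\qquad\text{and}\qquad \mathbb E\,\mathrm{KL}(\eta_\sigma\,\|\,q_\sigma)\le\frac{8Ke^{5C}}M .$$

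The exponent has three regimes.

| Regime | Order of $C$ | Limiting resource |
|---|---|---|
| $m=d\le W$ | $d\log(2W/d)$ | dimension |
| $m=H\log K\le W$ | $H\log K\cdot\log(2W/m)$ | horizon |
| $W\le m$ | $\sqrt{\log K}/\sigma$ | resolution |

Since $C\le W$, polynomially many particles suffice at any fixed $\sigma$, whatever the dimension and horizon.

### 4.2 A Matching Lower Bound

**Theorem 2 (No critic has a better exponent).** Under Assumption 1 there are constants $c,c_0>0$ and $\kappa_0<1$ with the following property. If $c_0\log K\le C\le\sqrt K-H$, then there is a process in $\mathfrak M(K,d,H)$ for which:

*(i)* every likelihood critic of size at most $e^{cC}$ has gap at least $cC$;

*(ii)* every density $q$ whose logarithm has size at most $e^{cC}$ satisfies $\mathrm{TV}(q,\eta_\sigma)\ge1-e^{-cC}$;

*(iii)* on every geometric grid from $\sigma_0\ge1$ to $\sigma$ with ratio in $[\kappa_0,1)$, every score network of size at most $e^{cC}$ has $\mathcal E_{\rm ml}\ge cC$.

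If also $d\le K$, Theorems 1 and 2 show that the worst-case size needed for gap at most one is $e^{\Theta(C)}$. For $d=H=1/\sigma=n$ and $K=n^3$, this is at least exponential in $n$, although a rollout takes polynomial time. Even at a fixed discount, $d=\lceil\log K\rceil$ and $\sigma=1/K$ give size $K^{\Theta(\log K)}$.

The difficulty in the proof is that a return adds over the reals, and the integer sums $Ax+e$ reveal more than their parities. We blur the carries with reward noise of constant range. This leaks a small constant amount per digit, which exponential hardness absorbs. Packing digits into coordinates and coin flips into transitions then reaches all three regimes.

### 4.3 Risk Queries after Optimal Training

A *learner* is a randomized polynomial-time algorithm that receives the complete model and $\sigma$. It outputs a likelihood critic, represented by its circuit at the requested precision.

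**Theorem 3 (Optimal training gives wrong answers).** Under Assumption 2 one can sample in polynomial time a process with $d=n+1$ and $K,H,1/\sigma\le\mathrm{poly}(n)$, together with a vector $\lambda$ that is not given to the learner. There are numbers $b_n$ and finite unions of intervals $E_n$ such that, for every learner, the following hold with probability $1-o(1)$.

*(i)* The learner's objective is at most $b_n+o(1)$. A polynomial-size score network that depends only on $n$ has objective at least $b_n-o(1)$.

*(ii)* The event $\{y:\lambda^\top y\in E_n\}$ contains $Z$ surely and $Y_\sigma$ with probability $1-o(1)$. If the learner's objective is at least $b_n-\delta$, then $Q$ gives this event probability at most $\sqrt{2\delta}+o(1)$.

*(iii)* If the learner's objective is at least $b_n-\frac18$, then $Q$ and $\eta_\sigma$ differ by at least $n^{-7}$ on some half-space $\{\lambda^\top y\le t\}$. The kernel estimate on $n^{16}$ rollouts has expected maximal error $o(n^{-7})$ over all half-spaces.

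Likelihood training thus has an error floor of its own. The floor of a particle critic falls as particles are added. The floor in *(iii)* is the same for every polynomial training budget.

### 4.4 The Minimal Assumption

A function family is in $\mathsf{NC}^0$ if every output bit depends on a bounded number of input bits. We allow nonuniform families. We call a family *one-way* if, on some infinite set of lengths, all polynomial-size circuits invert it with negligible probability.

**Theorem 4 (Polynomial critics and local cryptography).** The following are equivalent.

*(a)* There is a polynomial $P$ such that every process in every $\mathfrak M(K,d,H)$ has, for all $\sigma,\delta\in(0,1]$, a likelihood critic of size $P(K,d,H,1/\sigma,1/\delta)$ and gap at most $\delta$.

*(b)* There is no one-way function in $\mathsf{NC}^0$.

## 5 Related Work

**Multivariate Distributional RL.** Wiltzer et al. (2024) analyze categorical and particle methods in kernel metrics. Wu et al. (2023) obtain statistical guarantees for fitted likelihood estimation, given a class that is closed under Bellman updates. Haußmann and Kandemir (2026) bound the error of a score critic by its risk. The last two results assume an adequate model class, and our bounds concern the size of its members. Alipour-Vaezi et al. (2026) prove that exact quantile evaluation is PP-hard. Our lower bound is for approximating a smoothed law.

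**Hardness of Generative Models.** That pseudorandom data are easy to sample and hard to compress goes back to Yao (1982), and Kearns et al. (1994) separate generators from evaluators. Impagliazzo and Naor (1996) obtain pseudorandomness from subset sums. Cryptographic lower bounds are known for learning scores from samples (Song, 2024; Chewi et al., 2025), for posterior sampling (Gupta et al., 2024) and for autoregressive models (Mazor et al., 2026).

The closest work is by Montanari and Vu (2025). Under conjectured information–computation gaps, they show that some near-optimal efficient drifts, and all suitably Lipschitz ones, sample an easy distribution incorrectly. They also mention random linear codes as an example. Their failure is a constant Wasserstein error, which we do not claim. Theorem 3 needs no regularity and covers all likelihood critics. To our knowledge, the hardness of approximating tabular return laws by such critics, the matching exponent and the equivalence are new.

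**Tools.** Theorem 1 combines an importance-sampling estimate in the style of Agapiou et al. (2017) with the Wills functional, whose role in Gaussian coding was identified by Mourtada (2023). The process in Theorem 3 accumulates a Regev ciphertext. Theorem 4 uses additive randomized encodings, introduced by Halevi et al. (2023) and shown to exist with statistical security by Bitansky et al. (2025). We do not claim the encoding as new. We write one out because it must be generated by a small Markov chain.

## 6 Limitations and Conclusion

The lower bounds are conditional and worst-case. They are compatible with the success of score critics on structured problems. The exponents match up to a constant factor, and only in the range of Theorem 2. We prove no size bound for implicit samplers or for accuracy in Wasserstein distance; a rollout is itself a small implicit sampler. The half-space error in Theorem 3 is inverse-polynomial and occurs in a hidden direction.

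Within these limits, the Bellman structure of the score does not remove the exponential cost of a multivariate critic. Under our assumptions, a polynomial guarantee must restrict the process or give up certification through the likelihood of the return.

## References

- Agapiou, Papaspiliopoulos, Sanz-Alonso and Stuart (2017). Importance sampling: intrinsic dimension and computational cost. *Statistical Science*.
- Alekhnovich (2003). More on average case vs approximation complexity. *FOCS*.
- Alipour-Vaezi, Zhong and Khodadadian (2026). Risk-sensitive reinforcement learning with smoothed quantile objectives. arXiv:2608.22227.
- Applebaum, Cash, Peikert and Sahai (2009). Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *CRYPTO*.
- Applebaum, Damgård, Ishai, Nielsen and Zichron (2017). Secure arithmetic computation with constant computational overhead. *CRYPTO*.
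- Applebaum, Ishai and Kushilevitz (2006). Cryptography in NC⁰. *SIAM J. Comput.*
- Bitansky, Erabelli, Garg and Ishai (2025). Shuffling is universal: statistical additive randomized encodings for all functions. ePrint 2025/1442.
- Chewi, Kalavasis, Mehrotra and Montasser (2025). DDPM score matching and distribution learning. Preprint.
- Feige, Kilian and Naor (1994). A minimal model for secure computation. *STOC*.
- Gupta, Jalal, Parulekar, Price and Xun (2024). Diffusion posterior sampling is computationally intractable. arXiv:2402.12727.
- Haitner, Reingold and Vadhan (2013). Efficiency improvements in constructing pseudorandom generators from one-way functions. *SIAM J. Comput.*
- Halevi, Ishai, Kushilevitz and Rabin (2023). Additive randomized encodings and their applications. *CRYPTO*.
- Haußmann and Kandemir (2026). Stein variational distributional reinforcement learning. arXiv:2610.17925.
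- Ho, Jain and Abbeel (2020). Denoising diffusion probabilistic models. *NeurIPS*.
- Impagliazzo and Luby (1989). One-way functions are essential for complexity based cryptography. *FOCS*.
- Impagliazzo and Naor (1996). Efficient cryptographic schemes provably as secure as subset sum. *J. Cryptology*.
- Kearns, Mansour, Ron, Rubinfeld, Schapire and Sellie (1994). On the learnability of discrete distributions. *STOC*.
- Mazor, Morgan and Pass (2026). Language modeling is monotone compression. arXiv:2610.11031.
- McMullen (1991). Inequalities between intrinsic volumes. *Monatsh. Math.*
- Montanari and Vu (2025). Computational bottlenecks for denoising diffusions. arXiv:2503.08028.
- Mourtada (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
- Regev (2009). On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*.
- Song (2024). Cryptographic hardness of score estimation. arXiv:2404.03272.
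- Vitale (1996). The Wills functional and Gaussian processes. *Ann. Probab.*
- Wiltzer, Farebrother, Gretton and Rowland (2024). Foundations of multivariate distributional reinforcement learning. *NeurIPS*.
- Wu, Uehara and Sun (2023). Distributional offline policy evaluation with predictive error guarantees. *ICML*.
- Yao (1982). Theory and applications of trapdoor functions. *FOCS*.

# Supplementary Material

## A Proofs

### A.1 Notation and Tools

We write $\mathrm{Ent}$ for Shannon or differential entropy in nats. Gaps and multi-level risks are unchanged when returns and noise levels are rescaled together, so we choose convenient units.

**Gaussian Identities.** With $\mu_u(y)=\mathbb E[Z\mid Y_u=y]$, we have $\nabla\log\eta_u(y)=(\mu_u(y)-y)/u^2$ and $\nabla\mu_u(y)=\mathrm{Cov}[Z\mid Y_u=y]/u^2$. The Fisher information $I(v)$ of $\eta_{\sqrt v}$ is nonincreasing and at most $d/v$. De Bruijn's identities state that $\partial_v\mathrm{Ent}(Y_{\sqrt v})=I(v)/2$, and that the relative entropy of two smoothed laws decreases at half their relative Fisher information. On every grid,

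$$\sum_jh_j\sigma_j^{-4}\le\int_{\sigma^2}^\infty v^{-2}\,dv=\sigma^{-2}.\tag{2}$$

**The Wills Functional.** Put $\mathcal W_u(T)=\int\sup_{z\in T}\varphi_u(y-z)\,dy$. It is translation invariant and subadditive under unions. For compact convex $T$ it satisfies (McMullen, 1991; Vitale, 1996)

$$\log\mathcal W_u(T)\le u^{-1}\,\mathbb E\sup_{z\in T}\langle\xi,z\rangle .\tag{3}$$

**Layered Chains.** Let $Z$ be the undiscounted total reward of a layered chain with $T\ge2$ steps and rewards of norm at most $\rho$. Take $H=T$, multiply the rewards of step $t$ by $\gamma^{-t}/(8T\rho)$, and end in an absorbing state with zero reward. Since $\gamma^{-t}\le e^2<8$, the rewards are admissible and the return is $Z/(8T\rho)$.

**Lemma 2 (Clipping).** Let $\bar\ell$ be $\ell$ clipped to $[-R,R]$. If $Y$ has density at most $e^{R-n}$, then $\mathbb E\ell(Y)\le\mathbb E\bar\ell(Y)+e^{-n}$. If $\mathcal B$ has volume at most $e^{R-n}$, then $\int_{\mathcal B}\mathbb Ee^{\bar\ell}\le Q(\mathcal B)+e^{-n}$.

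*Proof.* Integrate $\ell\le\bar\ell+e^{\ell-R}$ and $e^{\bar\ell}\le e^\ell+e^{-R}$. ∎

### A.2 Score Networks

*Proof of Lemma 1.* The quantity $e^{\ell(y)}$ is the sampler's density of the path $(y_0,\dots,y_J)$, divided by the density of the noising path given $y_J=y$. Hence $\mathbb Ee^{\ell(y)}=q(y)$.

Now let $y=Y_\sigma$, and assume $\mathcal E_{\rm ml}<\infty$. Tweedie's formula gives $\mathbb E[y_{j+1}-y_j\mid y_j]=h_j\nabla\log\eta_{\sigma_j}(y_j)$. With $I_j=I(\sigma_j^2)$, completing the square gives

$$\mathbb E\ell(Y_\sigma)=\mathbb E\log\varphi_{\sigma_0}(Y_{\sigma_0})+\tfrac12\sum_jh_jI_j-\tfrac12\mathcal E_{\rm ml}.$$

De Bruijn's identity gives $\mathrm{Ent}(Y_{\sigma_0})-\mathrm{Ent}(Y_\sigma)\le\frac12\sum_jh_jI_{j+1}$. Therefore

$$\mathrm{gap}\le\mathrm{KL}(\eta_{\sigma_0}\,\|\,\varphi_{\sigma_0})+\tfrac12\mathcal E_{\rm ml}+\tfrac12\sum_jh_j(I_{j+1}-I_j).$$

The first term is at most $\mathbb E\|Z\|^2/(2\sigma_0^2)$ by convexity. The sum is at most $\alpha\int_{\sigma^2}^{\sigma_0^2}v\,(-I'(v))\,dv$. Integration by parts and $I(v)\le d/v$ bound this by $\alpha d(1+2\log(\sigma_0/\sigma))$. ∎

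### A.3 The Upper Bound

*Proof of Theorem 1.* Let $T$ be the support of $Z$. It lies in the convex hull $\mathcal P$ of the at most $K$ vectors $r/(1-\gamma)$, and $\mathbb E\sup_{z\in\mathcal P}\langle\xi,z\rangle\le\sqrt{2\log K}$. Put $x=W/m$.

*The support.* Suppose $m=d$, and take $u=\sigma(1+x)$. Since $\varphi_\sigma\le(u/\sigma)^d\varphi_u$, (3) gives

$$\log\mathcal W_\sigma(T)\le m\log(1+x)+\sqrt2\,\frac{mx}{1+x}.$$

Suppose instead $m=H\log K$, and take $t=\lceil H\log(1+x)\rceil$, so that $\gamma^t\le1/(1+x)$. There are at most $K^t$ paths of length $t$, so $K^t$ translates of $\gamma^t\mathcal P$ cover $T$. Then (3) gives the same bound with $\log K$ added.

In both cases $\mathcal W_\sigma(T)\le Ke^{3C}$, because $x/(1+x)\le\log(1+x)$. The bound also holds at every level $u\ge\sigma$, since $C$ decreases with the noise level.

*The score.* Fix $u\ge\sigma$ and $y$. Put $\omega_i=\varphi_u(y-Z_i)/\eta_u(y)$, with average $\bar\omega$. Let $\mu=\mu_u(y)$ and $\hat\mu=\sum_i\omega_iZ_i/\sum_i\omega_i$. Then

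$$\hat\mu-\mu=\frac1M\sum_i\omega_i(Z_i-\mu)+(1-\bar\omega)(\hat\mu-\mu).$$

The summands are independent and centered, $\mathbb E\omega_i=1$, and both $Z_i-\mu$ and $\hat\mu-\mu$ have norm at most two. So $\mathbb E\|\hat\mu-\mu\|^2\le16\,\mathbb E\omega_1^2/M$.

Moreover $\eta_u(y)\,\mathbb E\omega_1^2\le\sup_{z\in T}\varphi_u(y-z)$. The two scores differ by $(\hat\mu-\mu)/u^2$, so integrating over $y$ gives

$$\mathbb E\|\nabla\log q_u(Y_u)-\nabla\log\eta_u(Y_u)\|^2\le\frac{16Ke^{3C}}{Mu^4}.$$

Since $m\ge1$, we have $1/\sigma\le W\le e^C$. The first claim now follows from (2). The second follows by integrating de Bruijn's identity over $v\ge\sigma^2$, as the relative entropy vanishes at infinity. ∎

### A.4 The Lower Bound

*Proof of Theorem 2.* Put $w=\lceil2a/\beta\rceil$ and $B=2(w+a)$. We first choose a small constant $\varepsilon$, and then $c_0$ large. Let

$$d'=\min\{\lfloor m\rfloor,\lfloor\varepsilon C/40\rfloor\},\qquad L=\lfloor\varepsilon C/d'\rfloor,\qquad n=d'L .$$

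Then $d'\le d$, $\ \varepsilon C/2\le n\le\varepsilon C$, and $40\le L\le\max\{80,2n/m\}$.

*The return.* Take $A,x,e$ from Assumption 1, and let $U$ be uniform on $\{0,\dots,w-1\}^n$. Over the integers, $Ax+e+2U$ has entries in $\{0,\dots,B-1\}$.

Let $\Pi$ read each of $d'$ consecutive blocks of $L$ entries as a number in base $B$, and append $d-d'$ zeros. This map is linear, and it maps the digit strings bijectively onto $\{0,\dots,B^L-1\}^{d'}\times\{0\}$. Define

$$Z=\sigma\,\Pi(Ax+e+2U).$$

*The process.* The vector $Z$ is a sum of at most $3n$ independent nonnegative vectors, one for each entry of $x$, $e$ and $U$. Each takes at most $w$ values and touches at most $a$ coordinates.

Let $b=\lfloor\log K/(4\log w)\rfloor$, so that $1\le b\le n$ for large $c_0$. Split the vectors into $T=\lceil3n/b\rceil$ groups of at most $b$. The sum $V_t$ of group $t\in\{0,\dots,T-1\}$ takes at most $K^{1/4}$ values and has norm at most $\sqrt{ab}\,\sigma B^L$.

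Stage $t$ of the process lasts $\tau=\lceil H/T\rceil$ steps. It draws $V_t$ on its first step and pays

$$\frac{(1-\gamma)V_t}{\gamma^{t\tau}(1-\gamma^\tau)}$$

on each step. After the last stage the process is absorbed with zero reward. Its return is exactly $Z$. For $\varepsilon\le\frac13$ we have $T\le C$, so it has at most $(H+T)K^{1/4}+1\le K$ branches.

It remains to check the reward norms. We have $\gamma^{t\tau}\ge e^{-2-2T/H}$ and $1-\gamma^\tau\ge1/(2T)$. Also $T\le4n/b$, and hence $T/H=O(n/m)$. For a constant $c_1$ depending only on $a$ and $w$, and with $\chi=W/m$,

$$\frac{\|V_t\|}{\gamma^{t\tau}(1-\gamma^\tau)}\le c_1\frac nW\,e^{c_1n/m}\le c_1\varepsilon\,\frac{(1+\chi)^{c_1\varepsilon}\log(1+\chi)}{\chi}.$$

This is at most one if $c_1\varepsilon\le\frac12$, since $\log(1+\chi)\le\chi/\sqrt{1+\chi}$. So the process lies in $\mathfrak M(K,d,H)$.

*The true likelihood is large.* From now on use units in which $\sigma=1$, and write $Y=Z+\xi$ and $\eta$ for its density. Let $Y'$ be defined like $Y$, but with uniform digits. Put

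$$\rho(y)=B^{-n}(3/2)^{d'}\varphi_1(y_{d'+1},\dots,y_d).$$

In one dimension $\sum_{j\in\mathbb Z}\varphi_1(y-j)\le1+(2\pi)^{-1/2}<\frac32$, so $Y'$ has density at most $\rho$. Also $\eta\le B^n\rho$.

Keep only the realized outcome $(x,e,U)$ in the mixture $\eta$. This gives

$$\log\frac{\eta(Y)}{\rho(Y)}\ge\Gamma:=\log\Pr(x,e,U)+\log\varphi_1(\xi_1,\dots,\xi_{d'})+n\log B-d'\log\tfrac32 .$$

We have $\mathrm{Ent}(x,e)\le\frac n2\log2$, $\ B\ge2w$ and $d'\le n/40$. Hence

$$\mathbb E\Gamma\ge\tfrac n2\log2-1.83\,d'\ge0.3\,n.\tag{4}$$

The random part of $\Gamma$ is a sum of $n$ Bernoulli terms and $d'$ chi-squared terms, all independent and with fixed coefficients. A Chernoff bound gives $\Pr(\Gamma<n/5)\le e^{-\Omega(n)}$.

*A small critic cannot detect this.* Let $X=\ell-\log\rho$, where $\ell$ has size $S\le e^{c'n}$ for a small constant $c'$. Since $\mathbb Ee^{X(Y')}\le1$, we have $\Pr(X(Y')>t)\le e^{-t}$.

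For $v\in\{0,1\}^n$, let $\tilde Y(v)=\Pi(v+2\tilde U)+\xi$, with $\tilde U$ uniform on $\{0,\dots,w+a-1\}^n$. For uniform $v$ this has the law of $Y'$.

Consider the test that accepts $v$ when the computed value of $X(\tilde Y(v))$ exceeds $n/10-1$. In the original units its input has density at most $e^{dC}$, so precision $k=O(SC)$ suffices for accuracy one and failure probability $e^{-n}$. The test has $\mathrm{poly}(S,n)\le e^{\beta n}$ gates. Assumption 1 therefore gives, for $v=Ax+e\bmod2$,

$$\Pr\big(X(\tilde Y(v))>n/10\big)\le e^{2-n/10}+e^{-\beta n}+2e^{-n}\le10e^{-\beta n}.$$

Now write $Ax+e+2U=v+2(g+U)$, where the carries satisfy $0\le g_i\le a$. Given $(x,e)$, the law of $g+U$ is pointwise at most $(1+a/w)^n\le e^{\beta n/2}$ times that of $\tilde U$. Thus

$$\Pr\big(X(Y)>n/10\big)\le10e^{-\beta n/2}.\tag{5}$$

*Part (i).* Pointwise,

$$X\le n/10+n\log B\cdot\mathbf 1\{X>n/10\}+B^{-n}e^X .$$

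Also $\mathbb Ee^{X(Y)}\le B^n$, because $\eta\le B^n\rho$. By (5), $\mathbb EX(Y)\le n/10+2$ for large $n$. Together with (4), this gives $\mathrm{gap}\ge n/6$.

*Part (ii).* For $\ell=\log q$,

$$1-\mathrm{TV}(q,\eta)=\mathbb E\min\Big\{1,\frac{q(Y)}{\eta(Y)}\Big\}\le e^{-n/10}+\Pr\big(X(Y)>\tfrac n{10}\big)+\Pr\big(\Gamma<\tfrac n5\big)\le e^{-\Omega(n)}.$$

*Part (iii).* We first thin the grid. Take $\kappa_0^2\ge\frac12$, let $\kappa$ be the grid ratio, and let $i$ be the least integer with $\kappa^i\le\kappa_0$. Then $\kappa^i\ge\kappa_0^2$.

For each $o\in\{1,\dots,i\}$, form a subgrid from the terminal level $1$ and the levels $\kappa^{-o-ti}$, $t\ge0$, up to the first one that is at least $B^L$. That level is at most $2B^L$. It belongs to the grid, because the reward-norm bound above gives $2\sigma B^L\le1$ in the original units.

Each weight grows by a factor of at most $(1-\kappa^{2i})/(1-\kappa^2)\le i$, and the $i$ subgrids have disjoint nonterminal levels. So one subgrid has risk at most $\mathcal E_{\rm ml}$. It has $O(L)$ levels and satisfies the hypothesis of Lemma 1 with $\alpha=\kappa_0^{-4}-1$.

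Next restrict the fields to the first $d'$ coordinates. Feed fresh Gaussian noise of the appropriate level to the other inputs, and discard the other outputs. The true law is a product across this split, so the expected risk does not increase.

Apply Lemma 1 conditionally on the fresh noise. It yields a critic on $\mathbb R^{d'}$ of size $\mathrm{poly}(S,n)$ with

$$\mathrm{gap}\le\frac{d'}2+\frac12\mathcal E_{\rm ml}+\frac{\alpha d'}2\big(1+2\log(2B^L)\big)\le\frac12\mathcal E_{\rm ml}+\frac n{40},$$

provided $\kappa_0$ is close enough to one. The proof of part (i), applied with $d=d'$, gives $\mathcal E_{\rm ml}\ge n/4$.

Since $n\ge\varepsilon C/2$, all three parts follow for small $c$. ∎

### A.5 Risk Queries

*Proof of Theorem 3.* Represent the matrix $A$ of Assumption 2 with entries in $\{0,\dots,p-1\}$. Let $w=n^4$, and let $r\in\{0,1\}^N$ and $U\in\{0,\dots,w-1\}^d$ be uniform. Define

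$$Z=Ar+pU,\qquad Y=Z+n^2\xi,\qquad\lambda=(-u,1).$$

This $Z$ is the total reward of a layered chain of polynomial size. By Appendix A.1 it is a return, up to a scale that depends only on $n$. We keep the unscaled units.

Put $D=p(w+N)$, $\ \mathcal B=[0,D)^d$ and $b_n=-d\log D$. Let $Y'$ be uniform on $\mathcal B$, and let $Z'$ be uniform on its integer points. Let $E_n$ be the union of the intervals $(jp-n^4,jp+n^4]$ over $|j|\le2n^6$.

*The event.* We have $\lambda^\top Z\equiv e^\top r\pmod p$, with $|e^\top r|\le Nn=o(n^4)$ and $|\lambda^\top Z|\le(n^2+1)D$. The noise in $\lambda^\top Y$ has standard deviation $O(n^{7/2})$. So $\lambda^\top Z\in E_n$ surely for large $n$, and $\lambda^\top Y\in E_n$ with probability $1-o(1)$.

The last coordinate of $Y'$ is uniform modulo $p$ and independent of the others. Hence $\Pr(\lambda^\top Y'\in E_n)\le2/n$.

*Transfer to the uniform law.* Suppose first that $A$ is uniform. By the leftover hash lemma, the expected total variation between $Ar\bmod p$ and uniform is at most $\frac12(p^d2^{-N})^{1/2}\le p^{-d}$. The carries are smaller than $N$, so $Z$ is within a further $dN/w$ of $Z'$.

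Adding a uniform point of $[0,1)^d$ to $Z'+n^2\xi$ changes its law by at most $\sqrt d/n^2$. Removing the Gaussian afterwards changes it by at most $dn^2/D$ and leaves $Y'$. Thus $\mathrm{TV}(Y,Y')=O(n^{-3/2})$ with probability $1-o(1)$ over $A$.

Clip the learner's function at $R=d\log D+n$, evaluate it at precision $k=n^2$, and put $\Delta=\mathbb E\bar\ell(Y)-\mathbb E\bar\ell(Y')$. For uniform $A$ we get $|\Delta|=O(n^{-1/2}\log n)$, whatever circuit the learner outputs.

Given $A$, one can run the learner and estimate $\Delta$ to accuracy $n^{-1/2}$ in polynomial time. By Assumption 2, therefore, $|\Delta|\le n^{-1/3}$ with probability $1-o(1)$ for the actual matrix as well. With $X=\bar\ell(Y')-b_n$, Lemma 2 gives

$$\mathbb E\ell(Y)-b_n\le\mathbb EX+o(1),\qquad\mathbb Ee^X\le1+e^{-n}.\tag{6}$$

*Part (i).* The upper bound follows from (6) and $X\le e^X-1$.

For the lower bound, use the exact score of $Z'$ on a geometric grid from $nD$ to $n^2$, with $\alpha\le n^{-2}$. This network acts coordinatewise and has polynomial size. By (1), its gap for the target $Z'$ is $o(1)$.

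Each coordinate of $Z'+n^2\xi$ leaves $[0,D)$ with probability $O(n^2/D)$ and has second moment $O(D^2)$. Conditioning on that event bounds its entropy by $\log D+o(1/d)$. So the objective for $Z'$ is at least $b_n-o(1)$.

To pass from $Z'$ to $Z$, write $\mathbb E\ell(z+n^2\xi)=\sum_ig(z_i)$. In one coordinate, every integer $z\in[0,D)$ has prior mass $1/D$. At $y=z+\sigma_j\xi$, the posterior expectation of $\exp((Z'_1-y)^2/(2\sigma_j^2))$ is therefore at most $De^{\xi^2/2}$. Jensen's inequality gives $\sigma_j^2s_j(y)^2\le\xi^2+2\log D$.

Since $\sum_jh_j/\sigma_j^2=O(\log n)$, and $\mathbb E[y_{j+1}-y_j\mid y_j,z]=h_j(z-y_j)/\sigma_j^2$, it follows that $|g|=O(\log^2n)$ on these integers.

Each single row of $A$ is uniform unless $u=0$. By the leftover hash lemma, with probability $1-o(1)$ every $Z_i$ is within $O(N/w)$ of $Z'_i$ in total variation. The two objectives thus differ by $O(dN\log^2n/w)=o(1)$.

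*Part (ii).* If the objective is at least $b_n-\delta$, then (6) gives $\mathbb E[e^X-1-X]\le\delta+o(1)$. The inequality $(1-e^x)_+^2\le2(e^x-1-x)$ yields $\mathbb E(1-e^X)_+\le\sqrt{2\delta}+o(1)$. By Lemma 2,

$$Q(\lambda^\top y\notin E_n)\ge\mathbb E\big[e^X\mathbf 1\{\lambda^\top Y'\notin E_n\}\big]-e^{-n}\ge1-\sqrt{2\delta}-o(1).$$

*Part (iii).* For $\delta=\frac18$, the laws of $\lambda^\top y$ under $Q$ and $\eta_\sigma$ differ by at least $\frac12-o(1)$ on a union of $O(n^6)$ intervals. Their distribution functions therefore differ by $\Omega(n^{-6})$ at some endpoint.

Half-spaces have VC dimension $d+1$. So the empirical law of $M$ rollouts has expected maximal half-space error $O(\sqrt{d/M})$. Smoothing both laws does not increase this error, and $M=n^{16}$ makes it $O(n^{-15/2})$. ∎

### A.6 The Minimal Assumption

We use three known facts. The reductions behind the first two work length by length, so they apply to nonuniform families on infinite sets of lengths.

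- **(F1)** A one-way function in $\mathsf{NC}^0$ yields a pseudorandom generator $F:\{0,1\}^n\to\{0,1\}^{n+1}$ in which each output depends on at most four inputs (Haitner et al., 2013; Applebaum et al., 2006).
- **(F2)** Suppose there is no one-way function in $\mathsf{NC}^0$. Let $f$ be computed by polynomial-size branching programs on an infinite set of lengths, and let $\tau$ be inverse-polynomial. For infinitely many of these lengths, a polynomial-size randomized circuit $\mathcal I$ makes $(\mathcal I(f(x)),f(x))$ $\tau$-close to $(x,f(x))$ in total variation, for uniform $x$ (Impagliazzo and Luby, 1989; Applebaum et al., 2006).
- **(F3)** Every predicate on four bits has a random table of constant-length strings $L_{j,b}$, for $j\le4$ and $b\in\{0,1\}$. The selected strings $(L_{j,x_j})_j$ determine the value of the predicate, and their law depends only on that value (Feige et al., 1994).

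*Proof of Theorem 4, (a) implies (b).* We argue by contraposition, starting from $F$ in (F1). We build a layered chain with one segment for each seed bit, which draws $x_j$, and one for each output bit, which draws a table from (F3).

*Selecting one bit.* Each bit of a selected string has the form $\nu_{x_j}$. One segment knows $x_j$, and another knows $(\nu_0,\nu_1)$. Put $t=\lceil4\log_2n\rceil$ and $p=n^4$. Give this selection $2t$ reward coordinates $(i,b)$, with $i\le t$ and $b\in\{0,1\}$.

The first segment draws bits $c_1,\dots,c_t$ uniformly subject to having parity $x_j$. It adds an independent uniform element of $\{0,\dots,p-1\}$ to each coordinate $(i,b)$ with $b\ne c_i$. The second segment draws $r_1,\dots,r_t$ uniformly subject to having parity $\nu_0$. It adds such an element to each coordinate with $r_i\oplus b(\nu_0\oplus\nu_1)=0$.

Put $o_i=r_i\oplus c_i(\nu_0\oplus\nu_1)$. Modulo $p$, coordinate $(i,c_i)$ vanishes when $o_i=1$, and all other coordinates are independent and uniform. The string $o$ is uniform subject to having parity $\nu_{x_j}$, independently of the $c_i$.

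With probability at least $1-2^{1-t}$ some $o_i$ is zero, and then the exposed $c_i$ are independent fair bits. So the residues are within $2^{1-t}$ of a law that depends only on $\nu_{x_j}$. The parity of their number of zeros equals $\nu_{x_j}$, except with probability $2t/p$.

*The chain.* Use fresh randomness for each of the $O(n)$ selections, so that $d=O(n\log n)$. A final segment adds to every coordinate $p$ times a uniform element of $\{0,\dots,p-1\}$. This hides each carry up to total variation $1/p$.

A state stores its position, one seed bit or table, and $t$ further bits. The chain therefore has polynomial size, and Appendix A.1 turns it into a discounted process.

By (F3), its total reward $Z$ is within $\tau=O(n^{-3}\log n)$ of $\mathsf S(F(x))$, for an efficient randomized map $\mathsf S$ with the following properties. Given $v$, the vector $\mathsf S(v)$ has independent blocks $\mathsf S_i(v_i)$, and $v$ can be decoded from it with error at most $\tau$. All these vectors have integer entries in $[0,p(p+1))$.

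*Entropy.* For random $v$,

$$\mathrm{Ent}(\mathsf S(v))=\mathrm I(v;\mathsf S(v))+\sum_i\mathrm{Ent}(\mathsf S_i(v_i)\mid v_i).$$

For uniform $v=V$, the mutual information is $(n+1)\log2-o(1)$ by Fano's inequality. For $v=F(x)$ it is at most $n\log2$. The two sums differ by $o(1)$, because each bit of $F(x)$ has negligible bias. Since $\tau d\log p=o(1)$, continuity of entropy gives

$$\mathrm{Ent}(Z)\le\mathrm{Ent}(\mathsf S(V))-\log2+o(1).$$

Let $Y=Z+\xi/n$ and $Y'=\mathsf S(V)+\xi'/n$, where $\xi'$ is $\xi$ conditioned on $\|\xi\|_\infty<n/2$. The two summands of $Y'$ can be recovered from $Y'$, so their entropies add. Hence $\mathrm{Ent}(Y')\ge\mathrm{Ent}(Y)+\log2-o(1)$.

Clip a polynomial-size critic at $R=d\log(p(p+1))+n$, and note that $R\tau=o(1)$. Lemma 2, pseudorandomness and Jensen's inequality give

$$\mathbb E\ell(Y)\le\mathbb E\bar\ell(Y)+o(1)\le\mathbb E\bar\ell(Y')+o(1)\le-\mathrm{Ent}(Y')+o(1).$$

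Its gap is thus at least $\log2-o(1)$ on infinitely many lengths. This contradicts *(a)* with $\delta=\frac12$. ∎

*Proof of Theorem 4, (b) implies (a).* Suppose *(a)* fails. For each $i$ there is then an instance with $n_i=\lceil K+d+H+1/\sigma+1/\delta\rceil$ that has no critic of size $n_i^i$ and gap at most $\delta$. By Theorem 1, $n_i\to\infty$, and we may assume that the $n_i$ are distinct. We construct polynomial-size critics for infinitely many of these instances.

Choose a geometric grid, with $\sigma_0$ and $J$ polynomial in $n=n_i$ and $J$ a power of two, such that the first and last terms of (1) sum to at most $\delta/2$. By (2), it suffices to approximate every denoiser $\mu_{\sigma_j}$ with mean squared error $\delta\sigma^2$.

Let $\tau$ be a small inverse polynomial, and let $[y]$ denote rounding to the mesh $\tau$. From uniform bits, draw a uniform level $j$ and a truncated rollout $\tilde Z$, with rounded probabilities and rounded discounted rewards. Add discretized Gaussian noise of level $\sigma_j$, and round the result to obtain $\tilde Y$.

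Polynomially many steps and $O(\log n)$ bits per number suffice to have $\|\tilde Z\|\le2$ and the following coupling with the exact variables. Except with probability $\tau$, we have $\|\tilde Z-Z\|\le\tau$ and $\tilde Y=[Y_{\sigma_j}]$.

Each bit of $(j,\tilde Y)$ is computed by a polynomial-size branching program, which stores the level, the current state and one partial sum. By (F2), for infinitely many instances a polynomial-size circuit samples $\tilde Z$ given $(j,\tilde Y)$, with average error at most $\tau$ at every level. The mean $\hat\mu$ of $\lceil1/\tau\rceil$ such samples satisfies

$$\mathbb E\big\|\hat\mu(\tilde Y)-\mathbb E[\tilde Z\mid j,\tilde Y]\big\|^2=O(\tau).$$

Fix $j$, and write $\mu=\mu_{\sigma_j}$ and $Y=Y_{\sigma_j}$. Since the conditional mean minimizes squared error,

$$\mathbb E\|\hat\mu(\tilde Y)-\tilde Z\|^2\le\mathbb E\|\mu(\tilde Y)-\tilde Z\|^2+O(\tau).$$

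The map $\mu$ is bounded by one and is $\sigma^{-2}$-Lipschitz. The coupling therefore gives

$$\mathbb E\|\hat\mu([Y])-\mu(Y)\|^2=\mathbb E\|\hat\mu([Y])-Z\|^2-\mathbb E\|\mu(Y)-Z\|^2=O(\tau\sqrt d/\sigma^2).$$

Choose $\tau$ so that this is at most $\delta\sigma^2$, and fix the circuit's randomness by averaging. The fields $s_j(y)=(\hat\mu([y])-y)/\sigma_j^2$ then give, by Lemma 1, a polynomial-size critic with gap at most $\delta$. This contradicts the choice of the instances. ∎
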